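# Max Pooling Lifts the Curse of Dimensionality on Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

For $p>2$, randomized smoothing with i.i.d. noise of variance $\sigma^2$ certifies an $\ell_p$-radius of only $O(\sigma/d^{1/2-1/p})$ in dimension $d$. Kumar et al. (2020) prove this with a base classifier that averages its inputs. We ask what happens if the classifier pools by taking maxima. We allow $m$ adaptive rounds of global max pooling over arbitrary, overlapping features, each reading $k$ tiles of $w$ pixels. For every generalized Gaussian noise of shape $q\ge1$ and every $p\ge2$, we determine the largest certifiable radius up to a constant factor. For fixed finite $p$, the dimension is replaced by $D=\min\{d,mk^2w\}$. For $p=\infty$, Gaussian noise loses a further factor of order $\sqrt{\log(ed/D)}$, while Laplace noise certifies a radius that does not vanish as $d$ grows. A symmetric i.i.d. noise attains the rate $D^{1/p-1/2}$ for finite $p>2$ exactly when its score function lies in weak $L^p$. Uniform noise gains nothing.

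## 1 Introduction

Very small changes to an image can change the label that a neural network gives it (Szegedy et al., 2014). Randomized smoothing protects a classifier by taking a vote over noisy copies of the input (Lécuyer et al., 2019). With Gaussian noise, it certifies an $\ell_2$-radius that depends only on the noise level and the outcome of the vote (Cohen et al., 2019).

For $p>2$, the certified radius decays with the dimension. Kumar et al. (2020) bound it by $O(\sigma/d^{1/2-1/p})$ for i.i.d. noise and by $O(\sigma/d^{1-1/p})$ for uniform noise on a cube. Blum et al. (2020) and Yang et al. (2020) prove related barriers. Later methods gain by sampling from a second distribution (Li et al., 2022) or by masking the input adaptively (Lyu et al., 2024). The latter still pays a factor $\sqrt d$ for the first look at the image, from which the mask is chosen.

The two bounds of Kumar et al. use different classifiers. The first thresholds the *sum* of all pixels. The second asks whether *some* pixel has left an interval. These are the two standard ways to pool features, average pooling and max pooling. A defender knows which one the network uses, and a certificate may rely on that knowledge. In this work, we ask whether max pooling suffers from the curse under the other smoothing distributions as well.

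Divide the input into tiles of $w$ pixels, let each feature read at most $k$ tiles, and allow $m$ global maxima, followed by an arbitrary head. We assume nothing about the weights, continuity or number of the features, and the output can depend on every pixel. Write $D=\min\{d,mk^2w\}$, and let $r_p^*$ be the largest radius that can be certified for all such classifiers. We prove the following.

1. For every symmetric i.i.d. noise, $r_p^*=O(\sigma/D^{1/2-1/p})$. For $2<p<\infty$, this order is attained if and only if the noise has a score function in weak $L^p$. See Theorem 1.

2. For generalized Gaussian noise of shape $q\ge 1$ and all $2\le p\le\infty$,
$$r_p^*\asymp\frac{\sigma}{D^{\frac12-\frac1p}\,\sqrt\ell\,\max\{1,\ell/w\}^{\frac12-\frac1q}},\qquad \ell=\min\Big\{p,\;2+\log\frac dD\Big\}.$$
Thus, against $\ell_\infty$ attacks, Laplace noise beats Gaussian noise by an unbounded factor at equal variance and confidence. See Theorem 4.

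3. If the top class has probability $1-\varepsilon$, the $\ell_\infty$-radius grows like $\sqrt{\log(1/\varepsilon)}$ until $\varepsilon\approx e^{-m}$, and then only doubly logarithmically. See Theorem 6 for the range of $\varepsilon$.

4. For uniform noise on a cube, $r_p^*$ is exactly the same as for unrestricted classifiers, even when $m=k=w=1$. See Theorem 7.

Counting the $mkw$ pixels that reach the head does not explain these results, because the choice of winners also carries information. That count is wrong by a factor of $k$ in general, and it fails completely for uniform noise.

Certificates that use the architecture are known for invariant models (Schuchardt and Günnemann, 2022) and graph networks (Scholten et al., 2022). The closest result we know comes from differential privacy. Cohen and Lyu (2023) show that selecting the best $m$ of many private candidates costs about as much as running $m$ of them. For $k=1$ and $p=\infty$, their theorem already yields certificates of our type. It requires independent randomness for each candidate, so it does not cover overlapping features of one noisy image. Our results handle arbitrary overlaps and all $p\ge2$, and come with matching upper bounds.

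For a maximum of linear features, the factor $\sqrt{\log d}$ is familiar from Nazarov's bound on the Gaussian surface area of polytopes (see Klivans et al., 2008). The Boolean counterpart of our question is the coin problem (see Cohen et al., 2014). Our main lemma combines Razborov's (1995) proof of Håstad's (1986) switching lemma with the decision-tree argument of O'Donnell and Servedio (2007). Our upper bounds adapt the random DNFs of Talagrand (1996) and O'Donnell and Wimmer (2007).

## 2 Preliminaries and Notation

Partition the $d$ coordinates, or pixels, into $n=d/w$ *tiles* of size $w$. A *patch* is a union of at most $k$ tiles. A *max-pooled classifier* $h$ has a finite list of patches, with repeats allowed, and processes its input in $m$ rounds:

- In each round, every patch computes a feature in $[-\infty,\infty]$. This is any measurable function of its index, its own pixels and the transcript of earlier rounds.
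- The largest feature wins, with ties going to the smallest index. The index and the pixels of the winning patch are appended to the transcript.

The label is any measurable function of the final transcript. Throughout,
$$N=\min\{n,mk^2\},\qquad D=Nw.$$

A square window meets at most four square tiles of its own size. So a convolutional network with receptive field $w$, with $m$ globally max-pooled channels and with any head belongs to the class for $k=4$. The class also contains hard attention with $m$ successive queries, and top-$m$ pooling, in which earlier winners receive the feature $-\infty$.

The noise $Z\in\mathbb R^d$ has i.i.d. coordinates with a symmetric law $\mu$. The smoothed classifier $\bar h(x)$ returns the most likely value of $h(x+Z)$. We call this value class one and denote its probability by $p_1(x)$. As is usual in practice, the certificate receives only a lower bound on $p_1(x)$.

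Fix $0<\varepsilon\le1/4$ and put $L=\log(1/\varepsilon)$. We define $r_p^*$ as the supremum of all $r$ such that, for every max-pooled $h$ and every $x$ with $p_1(x)\ge1-\varepsilon$,
$$\bar h(x+\delta)=\bar h(x)\quad\text{whenever }\|\delta\|_p<r.$$
Subscripts on $C$ and $\asymp$ show what the constants depend on.

Our certificates use the differential method (see Yang et al., 2020). Suppose $\mu$ has an absolutely continuous density $f$ with $f'\in L^1$. Its *score function* $\psi=-f'/f$ is odd. Given a direction $v$, let $A_t$ be the event $h(x+tv+Z)\ne1$ and let $P(t)=\mathbb P(A_t)$. Then
$$P'(t)=\mathbb E\Big[\mathbf 1_{A_t}\sum_{i=1}^d v_i\psi(Z_i)\Big].\tag{1}$$
The prediction is unchanged while $P(t)<1/2$. Hence a bound $|P'|\le G$ for all $\|v\|_p=1$ gives $r_p^*\ge1/(4G)$.

We also use one standard estimate. If $\mathbb Ee^{\lambda M}\le e^{2m\lambda^2\tau^2}$ for $|\lambda|\le1/(2\tau)$, then every event $A$ of probability $e^{-y}$ satisfies
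$$|\mathbb E[\mathbf 1_AM]|\le3\tau e^{-y}\sqrt{y(m+y)}.\tag{2}$$
Indeed, Jensen's inequality gives $|\mathbb E[M\mid A]|\le y/\lambda+2m\lambda\tau^2$, and we take $\lambda=\min\{1,\sqrt{y/m}\}/(2\tau)$.

## 3 General i.i.d. Smoothing

We first show that the curse always holds in dimension $D$, and identify the distributions for which nothing worse happens.

**Theorem 1.** *Let $\mu$ be a symmetric distribution on $\mathbb R$.*

*(a) If $\mu$ has variance $\sigma^2$, then $r_p^*\le C_\varepsilon\,\sigma/D^{1/2-1/p}$ for $2\le p\le\infty$.*

*(b) Let $2<p<\infty$. There is $c>0$ such that $r_p^*\ge c/D^{1/2-1/p}$ for all $d,m,k,w$ if and only if $\mu$ has an absolutely continuous density and*
$$\kappa^p:=\sup_{t>0}\,t^p\,\mathbb P(|\psi(Z_1)|>t)<\infty.$$
*For $p=\infty$ and $w=1$, the same equivalence holds with the condition that $\psi(Z_1)$ is bounded.*

The proof rests on two lemmas, both proved in the appendix. The first limits how well a max-pooled classifier can correlate with a sum over all tiles.

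**Lemma 2.** *Let $h$ be max-pooled, and let $A=\{h(x+Z)\ne1\}$ have probability $e^{-y}$. For each tile $B$, let $X_B$ be an odd function of the noise $Z_B$ on that tile, with $|X_B|\le\tau$. Then*
$$\Big|\mathbb E\Big[\mathbf 1_A\sum_BX_B\Big]\Big|\le24\,k\tau\,e^{-y}\sqrt{y(m+y)}.$$

The second supplies hard classifiers. Let $S$ be the sum of the noise over one tile, and let $s(u)=\sup\{s:\mathbb P(S\ge s)\ge u\}$.

**Lemma 3.** *There is an absolute constant $C$ with the following property. If $n'\le n$, $0<u<1$, $n'u\ge20L$ and*
$$\eta\ge C\Big(\frac1k\log\big(1+\sqrt{L/m}\big)+\sqrt{\frac{L}{n'u}}\Big),$$
*then $r_p^*\le(n'w)^{1/p}\,\big(s(ue^{-\eta})-s(u)\big)/w$.*

*Proof of Theorem 1.* **Upper bound.** Suppose first that $N$ is bounded by a constant depending on $\varepsilon$. We use the classifier of Kumar et al. on one tile: output class one when its sum is at least $-\sigma\sqrt{w/\varepsilon}$. By Chebyshev's inequality, $p_1(0)\ge1-\varepsilon$, and lowering each pixel of the tile by $\sigma(\varepsilon^{-1/2}+2)/\sqrt w$ changes the prediction. This proves (a) for such $N$.

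For larger $N$, Lemma 3 applies with $n'=N$ and $\eta=C_\varepsilon/\sqrt N\le1$ to every $u\in[1/(2e),1/2]$. Symmetry and Chebyshev's inequality give $s(1/2)\ge0$ and $s(1/(2e))\le\sigma\sqrt{ew}$. The interval contains at least $1/(2\eta)$ consecutive steps from $u$ to $ue^{-\eta}$. On one of them, $s$ increases by at most $2\eta\sigma\sqrt{ew}$. Lemma 3 now gives (a).

**Sufficiency.** In the setting of Lemma 2,
$$\Big|\mathbb E\Big[\mathbf 1_A\sum_BX_B\Big]\Big|\le24\tau\sqrt N.\tag{3}$$
For $N=mk^2$ this follows from the lemma, since $e^{-y}\sqrt{y(1+y)}\le1$. For $N=n$ it follows from Cauchy–Schwarz. Together with (1), this settles the case $p=\infty$, $w=1$.

For possibly unbounded odd functions $W_B$ of $Z_B$ and any $r\ge2$, we claim that
$$\Big|\mathbb E\Big[\mathbf 1_A\sum_BW_B\Big]\Big|\le25\,N^{\frac12-\frac1r}\Big(\sum_B\mathbb E|W_B|^r\Big)^{1/r}.\tag{4}$$
Choose $\tau$ with $N\tau^r=\sum_B\mathbb E|W_B|^r$, and apply (3) to $W_B\mathbf 1\{|W_B|\le\tau\}$. The remainders are independent and centered, with total variance at most $\tau^{2-r}\sum_B\mathbb E|W_B|^r=N\tau^2$. Cauchy–Schwarz then proves (4).

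Now let $p<\infty$ and $\|v\|_p=1$. Put $Y_i=v_i\psi(Z_i)$ and $\theta=\kappa D^{-1/p}$. Integrating the bound $\sum_i\mathbb P(|Y_i|>t)\le(\kappa/t)^p$ gives
$$\sum_i\mathbb E\big[Y_i^2;|Y_i|>\theta\big]\le\frac{p}{p-2}D\theta^2,\qquad\sum_i\mathbb E\big[|Y_i|^{2p};|Y_i|\le\theta\big]\le2D\theta^{2p}.$$
By the first bound, the terms with $|Y_i|>\theta$ contribute at most $C_p\theta\sqrt D$ to (1).

Let $W_B=\sum_{i\in B}Y_i\mathbf 1\{|Y_i|\le\theta\}$. The inequalities of Khintchine and Hölder give
$$\sum_B\mathbb E|W_B|^{2p}\le C_p\,w^{p-1}D\theta^{2p}=C_p\,N(\theta\sqrt w)^{2p}.$$
By (4) with $r=2p$, these terms also contribute at most $C_p\theta\sqrt D$. Thus $|P'|\le C_p\kappa D^{1/2-1/p}$, as required.

**Necessity.** Take $k=w=1$, and write $Z$ for a single coordinate. Let $g$ be smooth and compactly supported, with $\mathbb Eg'(Z)>0$. Fix $\gamma>\|g\|_{L^2(\mu)}$ and $\pi>\mu(\operatorname{supp}g)$, and let $m=\min\{d,\lceil2\pi d\rceil\}$.

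Select the $m$ pixels with the largest $|g(z_i)|$. Output class one if the sum of $g$ over them is at least $d\,\mathbb Eg(Z)-\gamma\sqrt{2d/\varepsilon}$. We compare the inputs $0$ and $-(t,\dots,t)$, where
$$t=\frac{\gamma\,(\sqrt{2/\varepsilon}+2)}{\sqrt d\;\mathbb Eg'(Z)}.$$
At both inputs, the selected sum equals the full sum with probability tending to one as $d\to\infty$. The full sum has variance at most $d\gamma^2$ for large $d$, and the shift lowers its mean by $dt\,\mathbb Eg'(Z)+O(1)$. By Chebyshev's inequality, class one has probability at least $1-\varepsilon/2-o(1)$ at the first input and at most $1/4+o(1)$ at the second.

The assumed certificate therefore forces $c\,m^{1/p-1/2}\le d^{1/p}t$. Letting $d\to\infty$, and then decreasing $\gamma$ and $\pi$, we obtain
$$|\mathbb Eg'(Z)|\le C_{c,\varepsilon}\,\|g\|_{L^2(\mu)}\,\mu(\operatorname{supp}g)^{\frac12-\frac1p}.\tag{5}$$
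Replacing $g$ by $-g$ shows that (5) holds for all smooth, compactly supported $g$.

We finish as in Huber's (1981) characterization of finite Fisher information. By the Riesz representation theorem, there is $\psi\in L^2(\mu)$ with $\mathbb Eg'(Z)=\mathbb E[g(Z)\psi(Z)]$. The distributional derivative of $\mu$ is then the finite measure $-\psi\mu$. So $\mu$ has a density $f$ of bounded variation. Since $f'=-\psi f\in L^1$, this density is absolutely continuous.

Let $E$ be a compact set of positive $\mu$-measure on which $\psi>t$. Apply (5) to smooth approximations of $\mathbf 1_E$ whose supports shrink to $E$. This gives $t\,\mu(E)^{1/p}\le C_{c,\varepsilon}$. Inner regularity and symmetry yield the stated condition on $\psi$, including for $p=\infty$. ∎

## 4 Generalized Gaussian Smoothing

We now take $f(z)\propto e^{-(|z|/b)^q}$ with $1\le q<\infty$, and determine the dependence on $p$ as well. Define
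$$\Lambda(r)=\sqrt r\,\max\{1,r/w\}^{\frac12-\frac1q},\qquad \ell=\min\{p,\;2+\log(d/D)\}.$$
The function $\Lambda$ is nondecreasing, $\Lambda(r)/r$ is nonincreasing, and $\Lambda(r)\le r$ for $r\ge1$.

**Theorem 4.** *For generalized Gaussian noise of variance $\sigma^2$, all $d,m,k,w$ and all $2\le p\le\infty$,*
$$r_p^*\asymp_{q,\varepsilon}\frac{\sigma}{D^{\frac12-\frac1p}\,\Lambda(\ell)}.$$

By scaling, assume $b=1$, so that $\sigma$ depends only on $q$. We need the following moment bounds, proved in the appendix.

**Lemma 5.** *For $r\ge2$ and $v\in\mathbb R^w$,*
$$\Big\|\sum_{i\le w}v_i\psi(Z_i)\Big\|_{L^r}\le C_q\Lambda(r)\,w^{\frac12-\frac1r}\|v\|_r,\qquad\|S\|_{L^r}\le C_q\frac{r\sqrt w}{\Lambda(r)}.$$

*Proof of Theorem 4.* Let $\|v\|_p=1$ and $W_B=\sum_{i\in B}v_i\psi(Z_i)$. Apply (4) and Lemma 5 with $r=\ell$:
$$|P'|\le C_q\Lambda(\ell)D^{\frac12-\frac1\ell}\|v\|_\ell\le C_q\Lambda(\ell)D^{\frac12-\frac1p}\,(d/D)^{\frac1\ell-\frac1p}.$$
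The last factor is at most $e$, which proves the lower bound.

For the upper bound, note that $S$ has a log-concave density and hence a log-concave survival function. So $\zeta(y)=s(e^{-y})$ is concave, with $\zeta(\log2)=0$. For $y\ge2$, Markov's inequality gives $\zeta(y)\le e\|S\|_{L^y}$. Consequently,
$$\zeta(y+\eta)-\zeta(y)\le\frac{\eta\,\zeta(y)}{y-\log2}\le C_q\frac{\eta\sqrt w}{\Lambda(y)}.$$
Whenever Lemma 3 applies with $u=e^{-y}$ and $y\ge2$, it therefore gives
$$r_p^*\le C_q\,\frac{(n'w)^{1/p}\,\eta}{\sqrt w\,\Lambda(y)}.\tag{6}$$

If $\ell\le6+2\log(20L)$, the desired bound follows from Theorem 1(a). Otherwise take $n'=\lfloor Ne^{\ell-2}\rfloor\le n$ and $y=\ell/2$. Then $n'u\ge Ne^{\ell/2-3}\ge20LN$, so $\eta=C_\varepsilon/\sqrt N$ is allowed. Since $(n'w)^{1/p}\le eD^{1/p}$ and $\Lambda(\ell/2)\ge\Lambda(\ell)/2$, inequality (6) completes the proof. ∎

For Gaussian noise, $\Lambda(\ell)=\sqrt\ell$. For Laplace noise, $\Lambda(\ell)=\sqrt{\min\{\ell,w\}}$, so $r_\infty^*\ge c\,\sigma/(kw\sqrt m)$ in every dimension. No shape $q>1$ has a dimension-free $\ell_\infty$-radius. At the other extreme, a single maximum over features of $\sqrt d$ freely chosen pixels already suffers the full curse.

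We next determine how the $\ell_\infty$-radius depends on the confidence.

**Theorem 6.** *Let $p=\infty$, and suppose $d/D$ exceeds a sufficiently large absolute constant. If $L\le m\sqrt{d/D}$, then*
$$r_\infty^*\asymp_q\frac{\sigma}{k\sqrt w\,\Lambda(\ell)}\,\log\Big(1+\sqrt{L/m}\Big).$$
*The lower bound holds for every $\varepsilon\le1/4$.*

*Proof.* Here $N=mk^2$ and $\ell=2+\log(n/N)$. Let $\|v\|_\infty=1$, define $W_B$ as before, and put $\tau=eC_q\sqrt w\,\Lambda(\ell)$ with the constant of Lemma 5. For $a\ge1$, Markov's inequality with exponent $a\ell$ gives
$$\mathbb P(|W_B|>a\tau)\le e^{-a\ell}\le(N/n)\,e^{-2a}.$$
So $R_B=W_B\mathbf 1\{|W_B|>\tau\}$ satisfies $\mathbb E\cosh(R_B/\tau)\le1+N/n$. By symmetry and independence,
$$\mathbb E\exp\Big(\lambda\sum_BR_B\Big)\le e^{mk^2\lambda^2\tau^2}\quad\text{for }|\lambda|\le1/\tau.$$

Apply (2), with $k\tau$ in place of $\tau$, to $\sum_BR_B$. Apply Lemma 2 to $W_B-R_B$. Unless $P$ vanishes identically, $y(t)=\log(1/P(t))$ is finite and satisfies
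$$|y'|\le27k\tau\sqrt{y(m+y)}.$$
The prediction cannot change until $y$ has fallen from at least $L$ to $\log2$. Since $L\ge2\log2$,
$$r_\infty^*\ge\frac1{27k\tau}\int_{\log2}^L\frac{dy}{\sqrt{y(m+y)}}\ge\frac{c}{k\tau}\int_0^L\frac{dy}{\sqrt{y(m+y)}}\ge\frac{2c}{k\tau}\log\big(1+\sqrt{L/m}\big).$$

For the upper bound, use (6) with $n'=n$ and $y=\ell/4$. When $n/N$ is large enough, $y\ge2$ and
$$nu=e^{-1/2}n^{3/4}N^{1/4}\ge40\sqrt{nN}\ge20k^2(m+L).$$
It follows that $\sqrt{L/(nu)}\le k^{-1}\log(1+\sqrt{L/m})$. We may therefore take $\eta=Ck^{-1}\log(1+\sqrt{L/m})$. ∎

## 5 Uniform Smoothing

The uniform density has jumps, so it fails the condition of Theorem 1(b). In this case, knowing the architecture is of no use.

**Theorem 7.** *For uniform noise on $[-b,b]^d$, all $m,k,w$ and all $p\ge1$, the radius $r_p^*$ equals the largest radius that can be certified for unrestricted classifiers. It lies between $b/(2d^{1-1/p})$ and $2b/d^{1-1/p}$.*

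*Proof.* Take $x=0$. The total variation distance between the noise and its shift by $\delta$ is
$$\beta(\delta)=1-\prod_i\Big(1-\frac{|\delta_i|}{2b}\Big)_+.$$
If $\beta(\delta)<1/2-\varepsilon$, no classifier with $p_1(0)\ge1-\varepsilon$ changes its prediction at $\delta$.

Suppose $\beta=\beta(\delta)>1/2-\varepsilon$. Give pixel $i$ the value 2 if $|z_i|>b$, the value 1 if $|z_i|\le b<|z_i-\delta_i|$, and the value 0 otherwise. Let the feature of a tile be the largest value of its pixels, and pool once.

Output class two if the maximum is 2, and class one if it is 1. If it is 0, then $z$ lies in both cubes and the first tile wins the tie. Use its first pixel to assign class two to a slab of the intersection with probability $\min\{\varepsilon,1-\beta\}$, and class one to the rest. Class two has probability at most $\varepsilon$ at $0$, and probability $\min\{\beta+\varepsilon,1\}>1/2$ at $\delta$.

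Along each ray, $\beta$ increases strictly until it reaches one. Both radii therefore equal $\inf\{\|\delta\|_p:\beta(\delta)>1/2-\varepsilon\}$. The lower estimate follows from $\beta(\delta)\le\|\delta\|_1/(2b)$. The upper estimate, due to Kumar et al., follows by taking every $\delta_i=2b/d$. ∎

## 6 An Explicit Certificate

We have not optimized the constants above. For disjoint patches, the same method gives a certificate that can be used directly.

**Theorem 8.** *Let $k=1$ and $n\ge2m$, and let the noise be Gaussian with variance $\sigma^2$. If $p_1(x)>1/2$, then $\bar h$ is constant on the open $\ell_\infty$-ball around $x$ of radius*
$$\frac{\sigma\,\arcsin(2p_1(x)-1)}{2\sqrt{mw\,\big(1+\log\frac n{2m}\big)}}.$$

The proof is in the appendix. As an example, run any network on each tile and return the class with the largest logit over all tiles. This needs $m=1$, whatever the number of classes. At $p_1(x)=0.9$, the table compares Theorem 8 with the radius $\sigma\Phi^{-1}(p_1(x))/\sqrt d$ of Cohen et al. (2019), which is optimal for Gaussian smoothing of unrestricted classifiers. The entries are evaluations of the two formulas.

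| Input | $n$ | Ratio of radii |
|---|---|---|
| $224\times224$ image, $16\times16$ tiles | 196 | 2.1 |
| $224\times224$ image, $8\times8$ tiles | 784 | 3.8 |
| $100\times100$ grid of tiles of any size | 10,000 | 11.7 |

## 7 Conclusion

The curse of dimensionality depends on how the base classifier pools its features. Under max pooling, the effective dimension is $\min\{d,mk^2w\}$, and the tail of the score function decides whether a given noise attains it. Laplace, Gaussian and uniform noise then certify $\ell_\infty$-radii of order $\sigma$, $\sigma/\sqrt{\log d}$ and $\sigma/d$, respectively, for fixed $m,k,w$ and confidence. The gain requires $mk^2w\ll d$, so it does not extend to networks whose receptive field covers the image. We have not measured the accuracy that such classifiers reach under noise on real data.

## A Proof for Lemma 2

**Reduction to signs.** By symmetry, we may write $Z_B=\xi_B\tilde Z_B$, where $\tilde Z$ is distributed as $Z$ and $\xi\in\{\pm1\}^n$ is uniform and independent of it. Condition on $\tilde Z$. Then $X_B=a_B\xi_B$ with constants $|a_B|\le\tau$.

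A *candidate* is a patch together with a sign for each of its tiles. Given the transcript so far, each candidate determines a feature value. Order the candidates by decreasing value, breaking ties by patch index and then in any fixed way. The winner of the round is the first candidate that agrees with $\xi$.

**A query algorithm.** Hide each sign independently with probability $\rho=1/(8k)$, and let $H$ be the set of hidden tiles. An observer knows $H$ and all signs outside it, and computes the transcript by repeating the following step.

> Take the first candidate that the known signs do not contradict, and query all of its unknown signs. If they all agree with the candidate, declare it the winner and move to the next round.

A step with no unknown signs succeeds. Every failed step reveals a new sign, so the algorithm terminates. Let $Q$ be the total number of queries, and let $M$ be the sum of $a_B\xi_B$ over the queried tiles.

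The set $H$ is independent of $\xi$. The observer's final knowledge determines whether $A$ occurs, and given that knowledge the unqueried hidden signs are uniform. Therefore
$$\mathbb E\Big[\mathbf 1_A\sum_BX_B\Big]=\frac1\rho\,\mathbb E\Big[\mathbf 1_A\sum_{B\in H}a_B\xi_B\Big]=\frac1\rho\,\mathbb E[\mathbf 1_AM].\tag{7}$$

**Counting queries.** Number the tiles of each patch by positions in $\{1,\dots,k\}$. The *record* of a run lists, for each step, the set $I$ of positions queried and the subset $J\subseteq I$ that disagreed. It does not name the candidates. We claim that a fixed record with $Q$ queries has probability at most $\rho^Q$.

Given $(H,\xi)$ producing this record, form $\xi^*$ from $\xi$ by setting each queried sign to the value demanded by the candidate that caused the query. We show that $\xi^*$ and the record determine all the candidates examined.

Suppose the first $j-1$ have been recovered. The record then gives the tiles queried so far, their true signs, and the transcript. Let $\xi^{(j)}$ equal $\xi$ on those tiles and $\xi^*$ elsewhere. This string extends what the observer knew before step $j$, so it contradicts every candidate that precedes the $j$-th examined one in the current order. By construction, it agrees with the $j$-th examined candidate. That candidate is thus the first to agree with $\xi^{(j)}$, which completes the induction.

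So each of the $2^n$ possible strings $\xi^*$ determines at most one $\xi$, together with $Q$ tiles that must all lie in $H$. This event has probability $2^{-n}\rho^Q$, and the claim follows.

To bound $\mathbb E2^Q$, give each step the weight $(2\rho)^{|I|}$ and sum over records. The successful steps have total weight $(1+2\rho)^k\le e^{1/4}$. The failed steps have total weight
$$\sum_j\binom kj(2^j-1)(2\rho)^j\le e^{1/2}-e^{1/4}<0.37.$$
Each round consists of some failed steps followed by one success. Hence
$$\mathbb E2^Q\le\big(e^{1/4}/0.63\big)^m\le e^m.$$

**Concentration.** Each queried sign is uniform given the past, so $\mathbb E\exp(2\lambda M-2\lambda^2\tau^2Q)\le1$. For $|\lambda|\le1/(2\tau)$, Cauchy–Schwarz and Jensen's inequality give
$$\mathbb Ee^{\lambda M}\le\big(\mathbb Ee^{2\lambda^2\tau^2Q}\big)^{1/2}\le\big(\mathbb E2^Q\big)^{\lambda^2\tau^2/\log2}\le e^{2m\lambda^2\tau^2}.$$
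This bound and (7) remain valid after averaging over $\tilde Z$. Applying (2) with $1/\rho=8k$ proves the lemma. ∎

## B Proof for Lemma 3

We use two facts about a binomial variable $X$ and a number $a>0$.

1. If $\mathbb EX\ge(\sqrt a+\sqrt{5L})^2$, then $\mathbb P(X\le a)\le e^{-5L/2}\le\varepsilon/8$, by the Chernoff bound.
2. If $\mathbb EX\le a/(1+4/\sqrt a)^2$, then $\mathbb P(X\ge a)\le1/16$, by Chebyshev's inequality.

Define $u_1$, $F$, $u_0$ and $u'$, in this order, by
$$u_1=u\Big(1-\sqrt{\frac{5L}{n'u}}\Big),\qquad F=\Big\lceil\frac{(\sqrt m+\sqrt{5L})^2}{u_1^k}\Big\rceil,$$
$$Fu_0^k=\frac m{(1+4/\sqrt m)^2},\qquad u'=\frac{u_0}{(1+4/\sqrt{n'u_0})^2}.$$

Call a tile *active* if its pixel sum is at least $s(u)$. Draw $F$ independent uniform $k$-tuples from the first $n'$ tiles, with replacement. Output class one if at least $m$ tuples consist only of active tiles, and class two otherwise. Top-$m$ pooling computes this classifier. Given the fraction $\hat u$ of active tiles among the first $n'$, the number of fully active tuples is $\operatorname{Bin}(F,\hat u^k)$.

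At $x=0$, tiles are active independently with probability at least $u$. The Chernoff bound gives $\mathbb P(\hat u<u_1)\le\varepsilon/8$. By the first fact, class two has probability at most $\varepsilon/4$ on average over the tuples.

If tiles are instead active with probability at most $u'$, two applications of the second fact show that class one has average probability at most $1/8$. By Markov's inequality and monotonicity, some fixed choice of tuples has $p_1(0)\ge1-\varepsilon$ and predicts class two whenever tiles are active with a common probability of at most $u'$.

It remains to compare $u'$ with $u$. Since $n'u\ge20L$ and $L\ge1$,
$$\log\frac u{u_1}\le2\sqrt{\frac{5L}{n'u}},\qquad\log\frac{u_1}{u_0}\le\frac4k\log\big(1+4\sqrt{L/m}\big),$$
$$\log\frac{u_0}{u'}\le\log\frac u{u_0}+\frac8{\sqrt{n'u}}.$$
Thus $u'\ge ue^{-\eta}$ when $C$ is large enough. Lower each of the $n'w$ pixels by any common amount greater than $(s(ue^{-\eta})-s(u))/w$. Each tile is then active with probability less than $ue^{-\eta}$, so the prediction changes. ∎

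## C Proof for Lemma 5

Here $\psi(z)=q\operatorname{sgn}(z)|z|^{q-1}$, and $|Z_i|^q$ has the Gamma distribution of shape $1/q$. So both $Z_i$ and $\psi(Z_i)$ are centered and subexponential.

Suppose $r\le w$. For $Y_i$ equal to either variable, Bernstein's inequality in moment form gives
$$\Big\|\sum_iv_iY_i\Big\|_{L^r}\le C_q\big(\sqrt r\,\|v\|_2+r\|v\|_\infty\big).$$
We have $\|v\|_2\le w^{1/2-1/r}\|v\|_r$, $\|v\|_\infty\le\|v\|_r$ and $\sqrt r\le2w^{1/2-1/r}$. Both claims follow, the second by taking $v=(1,\dots,1)$.

Suppose $r\ge w$. The variable $G=\sum_{i\le w}|Z_i|^q$ has the Gamma distribution of shape $w/q$, so $\|G\|_{L^r}\le w/q+r\le2r$. By Hölder's inequality,
$$\Big|\sum_iv_i\psi(Z_i)\Big|\le q\|v\|_r\,w^{1/q}G^{1-1/q},\qquad|S|\le w^{1-1/q}G^{1/q}.$$
Both claims follow, since $\sqrt w\,\Lambda(r)=w^{1/q}r^{1-1/q}$ and $w^{1/r}\le2$. ∎

## D Proof for Theorem 8

Let $\|v\|_\infty=1$ and $W_B=\sigma^{-2}\sum_{i\in B}v_iZ_i$. Each $W_B$ is a centered Gaussian of variance at most $V=w/\sigma^2$.

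Run the algorithm of Appendix A with every sign hidden and with $W_B$ in place of $X_B$. Identity (7) does not use boundedness, so $P'(t)=\mathbb E[\mathbf 1_{A_t}M]$. Since $k=1$, each query ends its round with probability $1/2$. Hence $\mathbb EQ\le2m$.

The increments of $M$ are martingale differences. So $\mathbb EM=0$ and, for $a\ge0$,
$$\mathbb EM^2=\mathbb E\sum_{B\text{ queried}}W_B^2\le2ma+\sum_B\mathbb E(W_B^2-a)_+\le2ma+2nVe^{-a/(2V)}.$$
Choosing $a=2V\log\frac n{2m}$ gives $\mathbb EM^2\le4mV(1+\log\frac n{2m})$.

By Cauchy–Schwarz, $|P'|\le\sqrt{P(1-P)\,\mathbb EM^2}$. The theorem follows from
$$\int_{1-p_1(x)}^{1/2}\frac{dP}{\sqrt{P(1-P)}}=\arcsin(2p_1(x)-1).\qquad∎$$
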